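# Replica zeros of the Edwards–Anderson spin glass reach the real axis at low temperature in every dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zeros of the moment $[Z^n]$ in the complex replica number $n$ for the nearest-neighbour Ising spin glass on a $d$-dimensional torus of side $L$, with $d\ge2$. The couplings are i.i.d., symmetric and not identically zero, and have all exponential moments. This includes the $\pm J$ and Gaussian models. We prove that at sufficiently low temperature the zeros approach the real segment $0\le n<1$, and that every complex domain containing both $n=0$ and $n=1$ contains a zero for all large $L$. At zero temperature the zeros approach the real axis of $y=\beta n$. The cause is a universal finite-size amplitude $2^{n-1}$, which we establish on a real interval of $n$ and which is incompatible with $[Z^0]=1$. No such collision occurs for bounded couplings at high temperature, or for zero-temperature $\pm J$ ladders of fixed cross-section. For a strongly diluted $\pm J$ model we locate a collision at strictly positive $y$, although the quenched system has only finite clusters. We do not prove that the limit of $L^{-d}\log[Z^n]$ is itself singular.

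## 1. Introduction

The replica method was introduced into spin-glass theory for a short-range lattice model [1]. Its best-understood successes are nevertheless in mean-field theory, where Parisi's replica symmetry breaking (RSB) solution [2] is now a theorem [3]. Much less is known about the method in finite dimensions.

The method is based on the generating function

$$g=\lim_{N\to\infty}\frac1N\log[Z^n],$$

where $N$ is the number of spins and $[\cdots]$ is the disorder average. One computes at positive integers $n$ and continues the result to $n=0$. The continuation may fail to be unique [4], and the thermodynamic limit may create an obstruction between $n=1$ and $n=0$. For the Sherrington–Kirkpatrick model, Kondor found an instability of the replica-symmetric solution at positive $n$ [5]. Fractional moments of mean-field models have since been analysed rigorously [6–9].

The theory of Yang and Lee [10] suggests looking for the obstruction among the complex zeros of $[Z^n]$, called replica zeros (RZs). Ogure and Kabashima did this for a random energy model [11]. Obuchi, Kabashima and Nishimori [12] computed the RZs of $\pm J$ Cayley trees and ladders in the limit $\beta\to\infty$ with $y=\beta n$ fixed. On some trees they saw RZs approach the real axis, and they argued that this is unrelated to RSB. They proved that the RZs of the width-2 ladder stay away from the axis, and expected the same for every finite width. With Ohzeki, they later saw RZs approach the axis on hierarchical lattices, even in dimension two, and called for a study of finite-dimensional spin glasses [13]. We know of no earlier proof of such a collision on a hypercubic lattice.

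Here we prove it for the Edwards–Anderson model with periodic boundary conditions, for every $d\ge2$, at low and zero temperature. The couplings need only be i.i.d., symmetric and not identically zero, with all exponential moments. There is a constant $y_0$, depending on $d$ and the coupling law, such that

$$[Z^n]=2^{\,n-1}e^{Ng}\bigl(1+O(e^{-L/3})\bigr),\qquad y_0\le \beta n\le\beta. \tag{1}$$

At $n=0$, where $g=0$, this formula would give $[Z^0]=1/2$. We show that an exponentially accurate formula of this kind would persist along any zero-free complex path to the origin. Hence there is no such path.

Several ingredients have precedents. We use Nishimori's gauge transformation [14]; see [15] for integer moments and [8] for a recent mean-field use of the same pinning idea. Degeneracy factors in torus partition functions are familiar from Pirogov–Sinai theory [16]. Penrose and Lebowitz [17] used subharmonicity to carry exponential decay through zero-free regions. Our coupling argument is related to disagreement and information percolation [18, 19]. The main new step is the proof of (1) at non-integer $n$, uniformly down to zero temperature. In that regime there is no replicated spin system, and the weight $Z^n$ is a nonlocal function of the couplings.

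Section 2 rewrites the moment in a form that has a useful monotonicity. Section 3 proves (1) and the collision theorem. Section 4 treats zero-free cases and the relation to spin-glass order, and section 5 is a summary. The remaining proofs are in the appendices.

## 2. Formulation

### 2.1. Replica zeros on the torus

The sites form the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$, $L\ge4$ and $N=L^d$. Let $B$ be the set of its $dN$ bonds, and let

$$H=-\sum_{\langle i,j\rangle\in B}J_{ij}S_iS_j,\qquad Z=\sum_{S\in\{\pm1\}^N}e^{-\beta H}.$$

The couplings are independent with a common law $P$. Throughout we assume:

**(H)** $P$ is symmetric, $P\ne\delta_0$, and $M(y)=\int e^{yx}P(dx)$ is finite for all real $y$.

Put $F=\beta^{-1}\log Z$ for $\beta<\infty$. For $\beta=\infty$ put $F=-E_{\rm g}$, where $E_{\rm g}$ is the ground-state energy. Then

$$0\le F\le \beta^{-1}N\log2+\sum_{b\in B}|J_b|. \tag{2}$$

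The RZs are the zeros of the entire function

$$\Xi_L(y)=[e^{yF}].$$

We write $n=y/\beta$, with $n=0$ when $\beta=\infty$. Thus $\Xi_L=[Z^n]$ at positive temperature, and $\Xi_L=[e^{-yE_{\rm g}}]$ at zero temperature, as in [12]. From now on $g$ is regarded as a function of $y$.

Fix the constants

$$A=18d,\qquad \epsilon=A^{-10},\qquad y_0>0\ \text{ with }\ M(y_0)=A^{20}.$$

They are not optimized. For $\pm J$ couplings $y_0\le21\log A$, and for standard Gaussian couplings $y_0=\sqrt{40\log A}$. For real $y$ define

$$f_L(y)=\frac1N\bigl(\log\Xi_L(y)-(n-1)\log2\bigr).$$

Since $\Xi_L(0)=1$, there is $c_d>0$ such that

$$f_L(0)-f_{L'}(0)=(L^{-d}-L'^{-d})\log2\ge c_dL^{-d-1}\qquad(L'>L). \tag{3}$$

### 2.2. Gauge representation

In the rest of this section, $y_0\le y\le\beta<\infty$ and $\theta=1-n\in[0,1)$. Write $J(K)=\sum_{b\in K}J_b$ for $K\subset B$.

A *cut* is the set of bonds joining a set of sites to its complement. The empty set is a cut. We have

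$$Z=2e^{\beta J(B)}W_{\rm cut},\qquad W_{\rm cut}=\sum_{\gamma\ \rm cut}e^{-2\beta J(\gamma)}.$$

Write $Z^n=\sum_Se^{-\beta H(S)}Z^{n-1}$, and substitute $J_{ij}\to J_{ij}S_iS_j$ in each term. The substitution preserves $Z$ and the law of the couplings. Hence $[Z^n]=2^N[e^{\beta J(B)}Z^{n-1}]$, that is,

$$\Xi_L(y)=2^{N+n-1}M(y)^{dN}\int W_{\rm cut}^{-\theta}\,dP_y^{\otimes B},\qquad P_y(dx)=\frac{e^{yx}P(dx)}{M(y)}. \tag{4}$$

The factor $2^{n-1}$ is already visible. Our task is to show that the logarithm of the integral is proportional to $N$, up to an exponentially small error.

### 2.3. Contours and auxiliary measures

Call two bonds adjacent if they lie on a common plaquette. Unless stated otherwise, distance and connectedness of bonds refer to this adjacency. Each bond has $6(d-1)$ neighbours. So at most $(6d)^{2k}\le A^{2k}$ connected sets of $k$ bonds contain a given bond.

A set $\gamma\subset B$ is *closed* if it contains an even number of bonds of every plaquette. Cuts are closed, and a set is closed exactly when all its components are.

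A closed set with fewer than $L$ bonds is a cut. Indeed, in each direction there are $L^{d-1}\ge L$ disjoint straight loops around the torus, and the set misses one of them. These $d$ loops and the plaquettes generate all cycles modulo 2, so the set meets every cycle evenly. It follows that a closed set which is not a cut has a component with at least $L$ bonds.

We allow couplings in $(-\infty,\infty]$ and define

$$W=\sum_{\gamma\ \rm closed}e^{-2\beta J(\gamma)}\ge1,\qquad \mu_J(\gamma)=\frac{e^{-2\beta J(\gamma)}}{W}.$$

A product probability measure $Q=\bigotimes_bQ_b$ is *admissible* if

$$\int e^{-yx}Q_b(dx)\le\epsilon^2\quad\text{for every }b.$$

The measure $P_y$ satisfies this bound, because the integral equals $1/M(y)$. So do $\delta_\infty$ and all mixtures of the two. Put

$$\Psi(Q)=\int W^{-\theta}dQ,\qquad d\nu_Q=\frac{W^{-\theta}\,dQ}{\Psi(Q)}.$$

Since $n\le1$, both $W^{-\theta}$ and $W_{\rm cut}^{-\theta}$ are nondecreasing in each coupling. This gives an averaged Peierls bound.

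**Lemma 1.** *Let $Q$ be admissible, let $w\ge0$ be bounded and nondecreasing in each coupling, and let $\mathcal K$ be a family of connected bond sets. Then*

$$\int\mu_J(\gamma\text{ has a component in }\mathcal K)\,w\,dQ\le\sum_{K\in\mathcal K}\epsilon^{2|K|}\int w\,dQ .$$

*Proof.* Deleting a component leaves a closed set. So $K$ is a component with probability at most $\min(1,e^{-2\beta J(K)})\le e^{-yJ(K)}$. The last expression is nonincreasing in the couplings, and its $Q$-mean is at most $\epsilon^{2|K|}$. Now apply the Harris inequality [20]: under a product measure, a nondecreasing and a nonincreasing function have nonpositive covariance. ∎

The central estimate is that $\nu_Q$ depends locally on $Q$.

**Lemma 2.** *Let $Q,Q'$ be admissible and let $R\ge0$ be an integer. Suppose $Q_b=Q'_b$ for all $b$ within distance $R$ of $b_0$. Then the laws of $J_{b_0}$ under $\nu_Q$ and $\nu_{Q'}$ differ by at most $e^{-R}$ in total variation.*

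The proof is in Appendix A. Note that the bound is uniform in $\beta$.

## 3. Results

### 3.1. The finite-size amplitude

**Theorem 1.** *Assume (H) and $d\ge2$. Let $y_0\le\beta\le\infty$, and let $y$ be real with $y_0\le y\le\beta$. Then $g(y)=\lim_LN^{-1}\log\Xi_L(y)$ exists, and for $L\ge L_0(d)$,*

$$\bigl|\log\Xi_L(y)-Ng(y)-(n-1)\log2\bigr|\le e^{-L/3}.$$

*Proof.* We show that for $L'\ge L\ge L_0(d)$,

$$|f_L(y)-f_{L'}(y)|\le C_de^{-L/2}. \tag{5}$$

The theorem follows by letting $L'\to\infty$. It suffices to treat finite $\beta$. Indeed, $F$ is within $\beta^{-1}N\log2$ of $-E_{\rm g}$, so we can let $\beta\to\infty$ in (5) with $y,L,L'$ fixed.

*From cuts to closed sets.* Since $0\le\theta\le1$,

$$W_{\rm cut}^{-\theta}\ge W^{-\theta}\ge W_{\rm cut}^{-\theta}\,\frac{W_{\rm cut}}{W}=W_{\rm cut}^{-\theta}\bigl(1-\mu_J(\gamma\text{ is not a cut})\bigr).$$

Apply Lemma 1 to the connected sets with at least $L$ bonds. It shows that the ratio of $\Psi(P_y^{\otimes B})$ to the integral in (4) lies between $1-dN\sum_{k\ge L}(A\epsilon)^{2k}$ and $1$. Therefore

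$$f_L(y)=\log2+d\log M(y)+N^{-1}\log\Psi(P_y^{\otimes B})+O(e^{-L}), \tag{6}$$

with an implied constant depending only on $d$.

*Interpolation.* For $0\le s\le1$ let $Q^s=(sP_y+(1-s)\delta_\infty)^{\otimes B}$. Then $\Psi(Q^0)=1$. Fix a bond $b$, and let $\Psi^1$ and $\Psi^0$ be the values of $\Psi$ when the factor of $Q^s$ at $b$ is replaced by $P_y$ and by $\delta_\infty$, respectively. By lattice symmetry, $r_L(s)=\Psi^1/\Psi^0$ does not depend on $b$. Since $\Psi$ is affine in each factor,

$$\frac1N\log\Psi(P_y^{\otimes B})=d\int_0^1\frac{r_L(s)-1}{1-s+s\,r_L(s)}\,ds. \tag{7}$$

Let $W^{\rm out}$ be the part of the sum $W$ with $b\notin\gamma$. It is the value of $W$ at $J_b=\infty$. As above,

$$(W^{\rm out})^{-\theta}\ge W^{-\theta}\ge(W^{\rm out})^{-\theta}\bigl(1-\mu_J(b\in\gamma)\bigr).$$

Lemma 1 gives $1\ge r_L(s)\ge1-\sum_{k\ge1}(A\epsilon)^{2k}\ge1/2$.

*Locality.* Let $R=\lfloor L/2\rfloor-2$. Define $r^{(R)}(s)$ in the same way as $r_L(s)$, but with the factor $\delta_\infty$ on every bond at distance greater than $R$ from $b$. Only closed subsets of the ball of radius $R$ then contribute to $W$. The plaquettes meeting this ball lie in a cube with $2R+3$ sites per side. Hence $r^{(R)}(s)$ is the same on every torus of side at least $L$.

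If the factor at $b$ is chosen to be $\frac12(P_y+\delta_\infty)$, then the $\nu$-probability of $J_b<\infty$ equals $r/(1+r)$. Here $r\in[0,1]$ is $r_L(s)$ or $r^{(R)}(s)$, according to the choice of the other factors. Lemma 2 therefore gives $|r_L(s)-r^{(R)}(s)|\le4e^{-R}$, and likewise for $r_{L'}(s)$.

The integrand in (7) is 4-Lipschitz in $r\in[\frac12,1]$. So the values of (7) for $L$ and $L'$ differ by at most $32d\,e^{-R}$. Together with (6), this proves (5). ∎

### 3.2. Collision of the zeros with the real axis

Call a compact real interval *regular* if, for some $C,c>0$, we have $|f_L-f_{L+1}|\le Ce^{-cL}$ on it for all $L$. Equivalently, the amplitude formula of Theorem 1 holds uniformly on the interval with some exponentially small error. For $\beta>y_0$ define

$$y_c=\inf\{a\in[0,y_0]:\ [a,y_0]\text{ is regular}\}.$$

Thus $y_c$ is the lower end of the regime described by (1). A domain is a connected open subset of the complex $y$ plane. Let $m_L(D)$ be the number of RZs in $D$, counted with multiplicity.

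**Theorem 2.** *Assume (H), $d\ge2$ and $y_0<\beta\le\infty$.*

1. *Every domain containing $0$ and a point of $[y_0,\beta]$ contains an RZ for all sufficiently large $L$.*
2. *If a bounded domain $D$ contains $[0,y_0]$, there are $c>0$ and $L_1$ such that*
$$m_L(D)+m_{L'}(D)\ge \frac{cL}{\log L}\qquad\text{for all }L'>L\ge L_1 .$$
*In particular, $m_L(D)\to\infty$.*
3. *For every disc $D$ centred at $y_c$, we have $\limsup_Lm_L(D)=\infty$.*

At positive temperature, part 1 says that the RZs block every route from $n=1$ to $n=0$, including detours through the complex plane. Part 3 identifies a real collision point $n_c=y_c/\beta\in[0,1)$.

The proof uses two classical facts.

- *Landau's lemma* [21]. Let $\Xi$ be entire, with $\Xi(0)=1$ and $|\Xi|<e^{\Lambda}$ on $|y|\le4Y$, where $\Lambda>1$. Then for $|y|\le Y$, the function $\Xi'/\Xi$ differs by $O(\Lambda/Y)$ from $\sum(y-z)^{-1}$, summed over the zeros with $|z|\le2Y$. By Jensen's formula, the sum has $O(\Lambda)$ terms.
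- *The two-constants theorem* [22]. Let $I$ be a nondegenerate segment and $\Gamma$ a compact set, both in a bounded domain. There is $\omega>0$ such that every holomorphic function bounded by $1$ on the domain and by $\eta\le1$ on $I$ is bounded by $\eta^\omega$ on $\Gamma$.

**Lemma 3.** *Let $D$ be a bounded domain and $I\subset D$ a nondegenerate compact real interval. Let $L'>L$, put $h=f_L-f_{L'}$, and suppose $|h|\le C_0e^{-c_0L}$ on $I$. Put $m=m_L(D)+m_{L'}(D)$. The following hold with constants $C,c>0$ independent of $L,L',m$.*

*(a) If $m=0$ and $0\in D$, then $|h(0)|\le Ce^{-cL}$.*

*(b) On any fixed compact real interval $I_1$ with $I\subset I_1\subset D$, we have $|h|\le C(m+1)e^{-cL/(m+1)}$.*

*Proof.* By (2), $|\Xi_L|\le e^{CN}$ on each bounded set. By Jensen's inequality, $\Xi_L\ge e^{-CN}$ on each bounded real interval. So the convex functions $f_L$ are locally uniformly bounded on the real axis, and there $|f_L'|\le C$.

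Moreover, $Nf_L''$ is the variance of $F$ under the weight $e^{yF}/\Xi_L(y)$. Under this weight $F\ge0$, and the mean of $e^F$ is $\Xi_L(y+1)/\Xi_L(y)\le e^{CN}$. Hence $0\le f_L''\le CN$. Since $f_{L'}$ is convex, $h''\le CN$ on $I$, however large $L'$ is.

Taylor's inequality at $y\pm\delta$ now gives, on the middle half of $I$ and for $\delta\le|I|/4$,

$$|h'|\le2C_0e^{-c_0L}/\delta+CN\delta .$$

Taking $\delta$ proportional to $e^{-c_0L/2}$, we get $|h'|\le Ce^{-cL}$ there.

The function $h'$ extends meromorphically to the plane, with simple poles only at RZs of the two systems. Let $z_1,\dots,z_m$ be those RZs in $D$. Given a compact set $\Gamma\subset D$, choose a domain $D'$ containing $\Gamma\cup I$, with closure in $D$. Landau's lemma, applied to both systems, gives

$$|h'(y)|\le C\bigl(1+\max_i|y-z_i|^{-1}\bigr)\qquad(y\in D'),$$

where the maximum is $0$ if $m=0$. Thus $h'(y)\prod_i(y-z_i)$ is holomorphic and bounded by $C^{m+1}$ on $D'$. It is bounded by $C^{m+1}e^{-cL}$ on the middle half of $I$. The two-constants theorem yields, with new constants,

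$$|h'(y)|\prod_{i=1}^m|y-z_i|\le C^{m+1}e^{-cL}\qquad(y\in\Gamma). \tag{8}$$

For (a), let $\Gamma$ be a polygonal path in $D$ from a point of $I$ to $0$, and integrate (8). The real part of $\int_\Gamma h'\,dy$ is the increment of $h$ between the two real endpoints, because $\log|\Xi_L|$ is single-valued.

For (b), take $\Gamma=I_1$. The points of $I_1$ within distance $\eta$ of some $z_i$ have measure at most $2m\eta$, and there we use $|h'|\le C$. Elsewhere we use (8). Integrating from a point of $I$ gives

$$|h|\le C_0e^{-c_0L}+Cm\eta+C(C/\eta)^me^{-cL}.$$

Choose $\eta=Ce^{-cL/(m+1)}$. ∎

*Proof of Theorem 2.* For part 1 we may shrink the domain $D$ to a bounded one. It contains a nondegenerate compact interval $I\subset[y_0,\beta]$, on which (5) holds. If two large sizes $L<L'$ both had no RZ in $D$, Lemma 3(a) would contradict (3). So at most one large size is exceptional.

For part 2, take $I=[y_0,y_0+\delta]$ and $I_1=[0,y_0+\delta]$, with $\delta>0$ small. By Lemma 3(b) and (3),

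$$c_dL^{-d-1}\le C(m+1)e^{-cL/(m+1)}.$$

This forces $m\ge c'L/\log L$ for large $L$. If $m_L(D)$ were bounded along a subsequence, two large members of the subsequence would violate this inequality.

For part 3, suppose $m_L(D)$ is bounded. The disc contains a nondegenerate regular interval $I$ to the right of $y_c$. This follows from the definition if $y_c<y_0$, and from (5) if $y_c=y_0$. Apply Lemma 3(b) with $L'=L+1$ and with $I_1$ containing $y_c$ in its interior. It follows that $[y_c-\delta,y_0]$ is regular for some $\delta>0$. This contradicts the definition of $y_c$ if $y_c>0$, and it contradicts (3) if $y_c=0$. ∎

## 4. Discussion

### 4.1. Zero-free regions

The first two parts of the next theorem show that neither low temperature nor $d\ge2$ can simply be dropped from Theorem 2. The third part locates $y_c$ in an example.

**Theorem 3.**

*(a) Suppose $|J_b|\le1$. There is $\beta_1(d)>0$ such that $[Z^n]\ne0$ for all $L$, all $0<\beta\le\beta_1$ and all complex $|n|\le2$.*

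*(b) Fix a finite graph $G$. Consider the zero-temperature $\pm J$ model on a ladder of $L\ge3$ layers with cross-section $G$, with free or periodic ends. Every real $y$ has a complex neighbourhood that contains no RZ for any $L$.*

*(c) On the torus, let $P=(1-p)\delta_0+\frac p2(\delta_1+\delta_{-1})$ with $0<p<A^{-2}$, and put $y_-=\log(1/p)-2\log A>0$. At any temperature there is no RZ with $\operatorname{Re}y\le y_-$. For $y_0<\beta\le\infty$,*

$$\log(1/p)-2\log A\le y_c\le\log(1/p)+21\log A .$$

The proofs are in Appendices B and C. Part (b) confirms the expectation of [12] for every width.

### 4.2. Relation to spin-glass order

Let $\langle\cdots\rangle$ be the Gibbs average, and let $[\cdots]_n$ be the disorder average with weight $Z^n/[Z^n]$.

**Proposition 4.** *Let $\beta<\infty$. If $y_0\le y\le\beta$, then $[\langle S_iS_j\rangle^2]_n\ge1/2$ for all sites $i,j$ and all large $L$. In the diluted model of Theorem 3(c), if $0\le y\le y_-$, then $[\langle S_iS_j\rangle^2]_n\le2^{-|i-j|}$, where $|i-j|$ is the graph distance.*

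The proof is in Appendix D. Thus for $y_0\le y\le\beta$ the weighted ensemble has spin-glass order, even in two dimensions. The amplitude in (1) has a natural reading in these terms. It counts the global spin flips of $n$ replicas, modulo the common flip that a gauge transformation absorbs.

For the diluted model at low temperature, the proposition exhibits a phase transition strictly between $n=0$ and $n=1$. The order parameter vanishes on one interval and is positive on another. Yet the quenched system consists of subcritical percolation clusters and has no spin-glass order at any temperature. A collision of RZs at positive $n$ is therefore not evidence of RSB. This is a rigorous finite-dimensional counterpart of the conclusion drawn for trees in [12].

### 4.3. What remains open

By Vitali's theorem, a common zero-free neighbourhood of $0\le n\le1$ would justify analytic continuation through the thermodynamic limit. Theorem 2 excludes such a neighbourhood. Theorem 1 also gives a quantity whose continuation is wrong: the amplitude $\Xi_Le^{-Ng}$ tends to $2^{n-1}$ for $y_0\le y\le\beta$, but equals $1$ at $y=0$.

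We have not shown that $g$ itself is non-analytic. Our lower bound on the number of zeros is subextensive, so it does not imply this. For the undiluted $\pm J$ and Gaussian models we also do not know whether $y_c>0$. Finally, the argument uses periodic boundary conditions, because boundary terms could otherwise absorb the constant $(n-1)\log2$.

## 5. Summary

For the Edwards–Anderson model on tori of dimension $d\ge2$, with couplings satisfying (H), we have proved that the RZs reach the real axis at low and zero temperature. At low positive temperature they block every complex route from $n=1$ to $n=0$. One collision point is the lower end of the regime in which the moment has the amplitude $2^{n-1}$ with exponential accuracy. Zero-temperature $\pm J$ ladders show no collision, while strongly diluted lattices show one without any quenched spin-glass order.

## Appendix A. Proof of Lemma 2

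### A.1. Influence on one bond

Fix a bond $b$, and write

$$W=W^{\rm out}+W^{\rm in}e^{-2\beta J_b},\qquad \rho=W^{\rm in}/W^{\rm out},$$

where $W^{\rm in}=\sum_{\gamma\ni b}e^{-2\beta J(\gamma\setminus b)}$, summed over closed sets. Under $\nu_Q$, the conditional law of $J_b$ given the other couplings is

$$\pi(dx)\propto a(x)\,Q_b(dx),\qquad a(x)=(1+\rho e^{-2\beta x})^{-\theta}.$$

Since $a$ is nondecreasing, the Harris inequality gives

$$\int e^{-yx}\pi(dx)\le\epsilon^2. \tag{A.1}$$

Let $J'$ be a second configuration, and use primes for its quantities, with the same $Q_b$. A *witness at $b$* is a pair of bond sets $(K,K')$ such that $K\cup K'$ is connected and $b$ belongs to exactly one of the two sets. Its *size* is $|K\cup K'|$. It is *active* if $J$ and $J'$ differ at some bond of $(K\cup K')\setminus b$. We claim that

$$\|\pi-\pi'\|_{\rm TV}\le\sum_{(K,K')\ \rm active}\epsilon\,\exp\Bigl\{-\frac y2\bigl(J(K\setminus b)+J'(K'\setminus b)\bigr)\Bigr\}. \tag{A.2}$$

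To prove this, expand $W^{\rm in}W'^{\rm out}-W^{\rm out}W'^{\rm in}$. It is a signed sum over pairs $(\gamma,\gamma')$ of closed sets, exactly one of which contains $b$. Let $\mathcal C$ be the component of $b$ in $\gamma\cup\gamma'$, and put $K=\gamma\cap\mathcal C$ and $K'=\gamma'\cap\mathcal C$. These two sets are closed, as are $\gamma\setminus\mathcal C$ and $\gamma'\setminus\mathcal C$.

If the witness $(K,K')$ is inactive, exchange $K$ and $K'$ between $\gamma$ and $\gamma'$. This involution preserves the weight and reverses the sign, so all such terms cancel. For a fixed active witness, the sum over the parts outside $\mathcal C$ is at most $W^{\rm out}W'^{\rm out}$. Hence

$$|\rho-\rho'|\le\Delta:=\sum_{(K,K')\ \rm active}e^{-2\beta(J(K\setminus b)+J'(K'\setminus b))}.$$

Put $\delta(x)=\min(1,\Delta e^{-2\beta x})$. Since $0\le\theta\le1$, we have $a\ge(1-\delta)a'$ and $a'\ge(1-\delta)a$. By symmetry we may assume $\int a\,dQ_b\le\int a'\,dQ_b$. Then $\pi\ge(1-\delta)\pi'$, and so $\|\pi-\pi'\|_{\rm TV}\le\int\delta\,d\pi'$.

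Now use $\delta(x)\le(\Delta e^{-2\beta x})^{s}$ with $s=y/(4\beta)\le1$, together with the subadditivity of $t\mapsto t^s$. By (A.1), $\int e^{-yx/2}\pi'(dx)\le\epsilon$. This proves (A.2).

### A.2. A coupled dynamics

Start from configurations with laws $\nu_Q$ and $\nu_{Q'}$. Fix an order of the bonds, and perform sweeps $t=0,1,\dots,R+1$. At the *step* $v=(b,t)$, resample $J_b$ and $J'_b$ from their respective conditional laws, and call the results $X_v$ and $X'_v$. Each configuration keeps its law throughout.

Call $v$ *interior* if $t\ge1$ and $Q_b=Q'_b$. Use a maximal coupling at interior steps, and independent sampling at the others. Call $v$ *discordant* if $X_v\ne X'_v$. It suffices to bound the probability that $v_0=(b_0,R+1)$ is discordant.

At each discordant interior step, choose an active witness as its *label*, with probability proportional to the corresponding term of (A.2). Given the past, the probability that a step receives a specified label is then at most that term.

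Give the steps the metric $\max(\operatorname{dist}(b,b'),|t-t'|)$. A ball of integer radius $r\ge1$ contains at most $3^r(6d)^r=A^r$ steps.

The *support* of a witness at an interior step $v=(b,t)$ consists of $v$ and, for each other bond of $K\cup K'$, the most recent step that updated it. This set is determined by $v$ and the witness. For a witness of size $k$, it has $k$ elements and lies in the ball $\mathcal B(v,k)$. The support of a label always contains an earlier discordant step.

Specify witnesses of sizes $k_1,\dots,k_l$ at interior steps $u_1,\dots,u_l$, with pairwise disjoint supports. We claim that

$$\mathbb P(\text{all these labels occur})\le\epsilon^{k_1+\dots+k_l}. \tag{A.3}$$

Integrate out the steps from last to first. On reaching $u_i$, bound the conditional probability of its label by the corresponding term of (A.2). This produces a factor $\epsilon$. For every other step $u$ of that support, it also produces one of the factors

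$$e^{-yX_u/2},\qquad e^{-yX'_u/2},\qquad e^{-y(X_u+X'_u)/2}.$$

Because the supports are disjoint, this is the only remaining factor involving $u$ when we reach $u$. By (A.1) and the Cauchy–Schwarz inequality, its conditional mean is at most $\epsilon$. This proves (A.3).

### A.3. Extraction of a chain

Suppose $v_0$ is discordant. Follow the labels backwards, each time choosing an earlier discordant step in the support, until reaching a non-interior step $v_*$. Its distance from $v_0$ exceeds $R$. For each labelled step $v$ on this path, take the ball $\mathcal B(v,k)$, where $k$ is the size of its label. Consecutive balls intersect. The first contains $v_0$, and the last contains $v_*$.

Select a disjoint subfamily greedily, in decreasing order of radius. Every original ball meets a selected ball of at least the same radius, and so lies in the threefold enlargement of that ball. The enlargements therefore connect $v_0$ to $v_*$. After erasing loops, we obtain labelled steps $u_1,\dots,u_l$ with disjoint supports, whose sizes satisfy

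$$\operatorname{dist}(v_0,u_1)\le3k_1,\qquad \operatorname{dist}(u_i,u_{i+1})\le3k_i+3k_{i+1},\qquad \operatorname{dist}(u_l,v_*)\le3k_l .$$

In particular, $k=k_1+\dots+k_l>R/6$.

For a given $k$, there are at most $2^k$ sequences of sizes. For each there are at most $A^{6k}$ choices of the steps and $3^k(6d)^{2k}$ choices of the witnesses. Since $6(6d)^2\le A^2$, and $A^8\epsilon=A^{-2}\le e^{-7}$, inequality (A.3) gives

$$\mathbb P(v_0\text{ is discordant})\le\sum_{k>R/6}(A^8\epsilon)^k\le e^{-R}\sum_{k\ge1}e^{-k}<e^{-R}.\qquad∎$$

## Appendix B. Ladders: proof of Theorem 3(b)

A *letter* specifies the couplings within one layer and those joining it to the next. For a word $\omega$ of $l\ge1$ letters, let $U_\omega(S,S')$ be the maximum of $\sum J_{ij}S_iS_j$ over its bonds, with layers $1$ and $l+1$ fixed to $S$ and $S'$. Put $u_\omega=\max U_\omega$.

Changing an end layer changes $U_\omega$ by at most a constant depending on $G$. Hence the integer-valued *state* $U_\omega-u_\omega$ ranges over a finite set. Moreover,

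$$U_{\omega\omega'}(S,S')=\max_{S''}\bigl(U_\omega(S,S'')+U_{\omega'}(S'',S')\bigr),\qquad |u_{\omega\omega'}-u_\omega-u_{\omega'}|\le C_G .$$

So the state and the next letter determine both the next state and the increment of $u$. For either choice of ends, it follows that

$$\Xi_L(y)=\mathbf a(y)^{\mathsf T}\,T(y)^{L-2}\,\mathbf b(y).$$

Here $T$ is a finite matrix indexed by the states that occur, and all entries are entire in $y$. For real $y$, the matrix $T$ is nonnegative with a fixed pattern of zeros, $\mathbf a$ is nonnegative and nonzero, and $\mathbf b$ is strictly positive.

Let $y$ be real, and let $\lambda(y)$ be the spectral radius of $T(y)$. The bound on $u_{\omega\omega'}$ shows that all row sums of $T^l$ are comparable, uniformly in $l$. Since $\lambda^l$ lies between the smallest and the largest of them, they are all comparable to $\lambda^l$. This has three consequences.

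- The quantity $\lambda^{-L}\Xi_L(y)$ is bounded below, uniformly in $L$.
- Every closed communicating class of states has Perron root $\lambda(y)$.
- Every other class has a strictly smaller spectral radius. Indeed, a limit point of the Cesàro means of $\lambda^{-l}T^l\mathbf 1$ is a strictly positive vector $x$ with $Tx=\lambda x$. Its restriction to a class that is not closed satisfies the corresponding inequality, strictly in at least one coordinate.

Let $\ell$ be a common multiple of the periods of the closed classes. On these classes $T^\ell$ is a direct sum of primitive blocks, each with the simple dominant eigenvalue $\lambda(y)^\ell$. Near a real point $y_1$, these eigenvalues continue analytically, and they coincide by the identity theorem. They also remain strictly larger in modulus than the rest of the spectrum.

The matrix is block triangular, and the powers of the block of non-closed classes decay geometrically relative to $\lambda^l$. Hence $\lambda^{-l}T^l$ is bounded in a complex neighbourhood of $y_1$, uniformly in $l$. The analytic functions $\lambda^{-L}\Xi_L$ are therefore uniformly bounded there, and uniformly bounded below at $y_1$. Cauchy's estimate gives a common zero-free disc. ∎

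## Appendix C. Proof of Theorem 3(a) and (c)

In this appendix a *polymer* is a nonempty bond set connected through shared sites. Two polymers are compatible if they share no site. At most $(2d)^{2k}$ polymers with $k$ bonds contain a given site.

We use the Kotecký–Preiss theorem [23] in the following form. If the weights satisfy $|w(K)|\le z^{|K|}$ with $z\le(6d)^{-2}$, then the polymer partition function is nonzero. Its logarithm is $\sum_K\Phi_K$, summed over polymers, where $\Phi_K$ depends only on the weights of polymers contained in $K$ and $|\Phi_K|\le((6d)^2z)^{|K|}$.

*Part (a).* Expand $\prod_{\langle i,j\rangle}\bigl(1+(e^{\beta J_{ij}S_iS_j}-1)\bigr)$ and average over the spins. For small $\beta$, this represents $2^{-N}Z$ as a polymer partition function with $z=2\beta$. Thus

$$(2^{-N}Z)^n=\prod_K(1+\xi_K),\qquad \xi_K=e^{n\Phi_K}-1,\qquad|\xi_K|\le4(C_d\beta)^{|K|}\quad(|n|\le2),$$

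where $\xi_K$ depends only on the couplings in $K$. Expand again, and group the chosen sets $K$ into the components $X$ of their union. By independence, the disorder average is another polymer partition function. For small $\beta$ its weights satisfy

$$|w(X)|\le\beta^{|X|/2}\prod_{K\subset X}\bigl(1+4(C_d\sqrt\beta)^{|K|}\bigr)\le(e\sqrt\beta)^{|X|}.$$

It is therefore nonzero when $\beta$ is small enough.

*Part (c).* For a component $K$ of the nonzero bonds, with site set $V(K)$ and partition function $Z_K$, put $F_K=\beta^{-1}\log(2^{-|V(K)|}Z_K)$. At $\beta=\infty$ take the limit. In both cases $0\le F_K\le|K|$. The function $\Xi_L$ equals $2^{nN}(1-p)^{dN}$ times the polymer partition function with weights

$$w(K)=\Bigl(\frac p{1-p}\Bigr)^{|K|}[e^{yF_K}],$$

where the average is over the signs of the bonds of $K$. For $\operatorname{Re}y\le y_-$ we have $|w(K)|\le(2A^{-2})^{|K|}$, so $\Xi_L(y)\ne0$.

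Part 3 of Theorem 2 now gives $y_c\ge y_-$. The upper bound follows from $y_c\le y_0$ and $M(y)\ge pe^y/2$. ∎

## Appendix D. Proof of Proposition 4

Expand one factor $\langle S_iS_j\rangle$ as a sum over spins, and apply the gauge transformation leading to (4). This shows that $[\langle S_iS_j\rangle^2]_n$ is the mean of $\langle S_iS_j\rangle$ under the probability measure proportional to $W_{\rm cut}^{-\theta}P_y^{\otimes B}$.

Let $\mathcal K$ consist of the connected bond sets that either have at least $L/2$ bonds or are cuts separating $i$ from $j$. A closed set with no component in $\mathcal K$ is a cut that does not separate $i$ from $j$. Therefore

$$1-\langle S_iS_j\rangle\le2\mu_J(\gamma\text{ has a component in }\mathcal K).$$

A connected cut with $k<L/2$ bonds lies in a cube with $k+1$ sites per side, and the complement of this cube is connected. If the cut separates $i$ from $j$, then one of these two sites lies in the cube and is separated from its complement. The cut then contains one of the first $k+1$ bonds on a fixed straight ray from that site. So there are at most $2(k+1)A^{2k}$ such cuts. By Lemma 1, for large $L$,

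$$1-[\langle S_iS_j\rangle^2]_n\le4\sum_{k\ge1}(k+1)(A\epsilon)^{2k}+2dN\sum_{k\ge L/2}(A\epsilon)^{2k}\le\frac12 .$$

In the diluted model, inserting one bond changes $F$ by at most $1$. For $0\le y\le y_-$, the weighted probability that a bond is nonzero, given all other couplings, is therefore at most $pe^y/(1-p)\le2A^{-2}$. The correlation $\langle S_iS_j\rangle$ vanishes unless a path of nonzero bonds joins $i$ to $j$. Summing over self-avoiding paths gives, for $i\neq j$,

$$[\langle S_iS_j\rangle^2]_n\le\sum_{k\ge|i-j|}(4dA^{-2})^k\le2^{-|i-j|}.\qquad∎$$
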